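# Contextual Bandit Learning from Any Bandit Algorithm and Offline Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual bandit learning, a learner observes a context, chooses an action, and sees the reward of that action only. We study this problem under realizability, with arbitrary sets of actions and regressors, and reduce it efficiently to two simpler problems: the bandit problem of a single context, and offline regression. Suppose that regression on $m$ i.i.d. examples has error $\beta/m$. We prove three results. First, any algorithm that solves one context with $n$ plays yields a contextual learner that needs $\tilde O(\beta n)$ rounds. Second, any algorithm with regret $c\sqrt n$ on one context yields contextual regret $\tilde O(c\sqrt{\beta T})$, provided that the entropy of one context, or the number of batches of the algorithm, is $\tilde O(c^2)$. With no such condition, the regret is $\tilde O((c^2\beta)^{2/5}T^{3/5})$. Third, these regret bounds and the entire tradeoff between them are optimal among black-box reductions, up to logarithmic factors.

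## 1 Introduction

We consider a learner that repeatedly receives an i.i.d. context $x\in\mathcal X$, takes an action $a\in\mathcal A$, and collects a reward. The expected reward is given by an unknown member of a class $F$ of regressors. The action is often a price, a dose or a vector of controls, so a useful guarantee cannot depend on the number of actions $K$.

Agarwal et al. (2012) showed that the optimal regret over $T$ rounds with $N$ regressors is $\sqrt{KT\ln N}$ in the worst case, up to logarithmic factors. Their motivating question was whether the dependence on $K$ can be avoided beyond linear models, and their lower bound shows that some structure is needed. They left open computational efficiency and infinite classes. For small $K$, these two problems were solved by reductions to online regression (Foster and Rakhlin, 2020) and to offline regression (Simchi-Levi and Xu, 2022).

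For large action sets there are two lines of work. The first is based on the decision-estimation coefficient (Foster et al., 2021, 2023). It handles any structure, but it solves a minimax problem in each round and needs *online* regression over $F$. Online regression can be impossible for classes that are easy to learn offline. Foster et al. (2024) convert offline estimators to online ones for finite classes, at the cost of another factor $\ln N$. They also show that, under standard conjectures, the conversion cannot be efficient in general.

The second line uses ordinary offline regression. Like Regressor Elimination, it seeks an action distribution whose data suffice to evaluate every competing action (Xu and Zeevi, 2020). Its most general form is due to Qin and Zhang (2026), whose algorithm makes $O(\log T)$ oracle calls and covers classes of bounded eluder dimension per context. This approach does not capture problems that must be solved by a long adaptive search.

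A contextual problem is at least as hard as the ordinary bandit problem obtained by freezing the context. We ask whether anything else is needed: *if we can solve one context, and we can do offline regression, can we solve the contextual problem?* Hanna et al. (2023) reduce contextual to non-contextual bandits when rewards are linear. We know of no such reduction for general rewards.

We show that the answer is yes. Our algorithm, Record Simulation, uses the single-context algorithm and the regression oracle as black boxes. It has polynomial overhead and does not know the distribution of contexts. If regression has error $\beta/m$, its guarantees are as follows, up to logarithmic factors.

| Single context | Contextual problem |
|---|---|
| accuracy $\epsilon$ after $n(\epsilon)$ plays | accuracy $O(\epsilon)$ after $\beta\, n(\epsilon)$ rounds |
| regret $c\sqrt n$, with entropy $L$ or $L$ batches | regret $\sqrt{\beta T\,(c^2+c\sqrt L)}$ |
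| regret $c\sqrt n$, nothing else assumed | regret $(c^2\beta)^{2/5}\,T^{3/5}$ |

One may take $\beta=O(\ln N)$ for finite classes and $\beta=\tilde O(d)$ for classes of pseudo-dimension $d$. For such classes, the sample complexity avoids a dependence on $K$ exactly when that of each single context does.

The difficulty is that a context may never repeat, while the single-context algorithm needs $n$ adaptive plays on it. We therefore simulate that algorithm on predicted rewards. A direct simulation needs squared error $1/n$ at each of its $n$ steps, which takes $\beta n^2$ rounds. It also pays regret whenever it goes astray. Our main technical contribution is a simulation that takes $\tilde O(\beta n)$ rounds and controls this regret.

Section 2 states the assumptions. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 proves the matching lower bound. Section 6 derives consequences for large action sets, Section 7 extends the reduction to richer feedback, and Section 8 discusses what remains open.

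## 2 Problem Setup

In round $t$, a context $x_t$ and a reward function $r_t:\mathcal A\to[-1,1]$ are drawn i.i.d. from an unknown distribution $D$. The learner sees $x_t$, chooses $a_t$, and sees $r_t(a_t)$. Regressors map $\mathcal X\times\mathcal A$ to $[-\frac12,\frac12]$. Rewards in $[0,1]$ fit this setup after subtracting $\frac12$. All sets may be infinite, and all functions are assumed measurable.

**Assumption 1 (Realizability).** Some $f^*\in F$ satisfies $\mathbf E[r(a)\mid x]=f^*(x,a)$ for all $x,a$.

The *gap* of an action is $\Delta(x,a)=\sup_{a'}f^*(x,a')-f^*(x,a)\in[0,1]$. The *regret* is $\mathbf E\sum_t\Delta(x_t,a_t)$. A *policy* $p$ maps a context to a random action, and $\Delta(p)$ is its mean gap on a fresh context.

The operation $\mathsf{Fit}(p,m)$ plays $p$ for $m$ rounds, passes the resulting i.i.d. examples to a regression oracle, and returns a regressor $\hat f$, which need not lie in $F$.

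**Assumption 2 (Offline regression).** For a known $\beta\ge1$, every call $\mathsf{Fit}(p,m)$ satisfies, conditionally on the past,
$$\mathbf E\;\mathbf E_{x\sim D,\,a\sim p(x)}\big[(\hat f(x,a)-f^*(x,a))^2\big]\le\beta/m .$$

Least squares gives $\beta=O(\ln N)$ for $N\geq 2$ regressors. It gives $\beta=O(d\log T)$ for pseudo-dimension $d$ and $m\le T$ (Györfi et al., 2002, Chapter 11). A nonparametric rate $m^{-\lambda}$ with $\lambda\le1$ corresponds to $\beta=T^{1-\lambda}$.

Let $G_x$ be any set of functions $\mathcal A\to[-\frac12,\frac12]$ containing $F_x=\{f(x,\cdot):f\in F\}$. A *solver* is a randomized algorithm that is given $x$ and faces an unknown $g\in G_x$. Playing $a$ produces independent feedback in $\{-1,1\}$ with mean $g(a)$.

The solver works in *batches*. It lists one or more actions, attaches to each a *forecast* $q\in[-\frac12,\frac12]$ of $g(a)$, and then sees the feedback for the whole list. The *surprise* of the batch is $\min\{1,\sum(q-g(a))^2\}$, where the sum is over its plays. Eventually the solver outputs an action.

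We call it an *$(\alpha,n,R,J)$-solver* if, for every $x$ and $g\in G_x$, with gaps measured under $g$:

- its output has expected gap at most $\alpha$;
- it makes at most $n$ plays;
- its plays have expected total gap at most $R$;
- its expected total surprise is at most $J$.

Any bandit algorithm for bounded rewards is a solver with batches of size one, arbitrary forecasts, and $R=J=n$. Smaller values of $R$ and $J$ improve only our regret and our number of oracle calls. The surprise never exceeds the number of batches, and Lemma B.1 gives two other ways to bound it. Since the parameters are upper bounds, we take $n$ and $J$ to be integers with $n\ge\alpha^{-2}$, $1\le J\le n$ and $R\le n$.

The notation $\tilde O$ hides polylogarithmic factors in the numbers of rounds and plays.

## 3 Algorithm

Record Simulation (Algorithm 1) runs in phases. Phase $s$ starts from a baseline policy $\pi_{s-1}$ and uses a solver of accuracy $2^{-s}$ to improve it. The phase is divided into epochs.

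In each epoch we simulate the solver on the current context. A point of the simulation is *new* if the probability of reaching it sets a record, relative to earlier epochs, after rounding down to a power of two. Real rounds are spent on the actions at new points. At any other point, an earlier epoch has collected enough data, so we trust the regression.

A simulation that has gone wrong may request very bad actions. The subroutine Screen (Algorithm 2) therefore gives each action a *price*, which estimates its loss relative to the baseline. The simulation stops when it has spent a fixed budget.

**The tree.** Fix $z=(x,\omega,b)$, where $\omega$ is the solver's random seed and $b$ is a baseline action. The possible runs of the solver form a tree. Each internal node $u$ is one play, with action $a(u)$ and forecast $q(u)$. A batch is a chain of nodes, and its last node has one child for each feedback vector. At a leaf, $a(u)$ is the output.

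**The walks.** We use the parameters defined in Algorithm 1. For each $z$, epoch $i$ defines a random walk down the tree, called *walk $i$*. The walk makes a prediction at each internal node. At the end of a batch, it draws independent $\pm1$ feedback whose means are the predictions at the nodes of that batch.

Let $P_i(u)$ be the probability that walk $i$ reaches $u$. For a reachable node, this is the product of the probabilities of the moves leading to it. The *level* of $u$ is $\ell_i(u)=\lfloor\log_2P_i(u)\rfloor$, which is $-\infty$ for unreachable nodes. On reaching an internal node $u$, walk $i$ acts as follows.

- If $\ell_{i'}(u)\ge\ell_i(u)$ for some $i'<i$, then $u$ is **old**. Take the least such $i'$, find $j\in\mathcal I_i$ with $i'\in I_j$, and predict $\hat f_j(x,a(u))$.
- Otherwise $u$ is **new**. Predict $q(u)$, append $a(u)$ to a list, and pay the price $\gamma_i(x,a(u),b)\in[\theta,1]$. If the total payment is now at least $k\theta$, abort.

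The *pilot* of walk $i$ follows the same rules but pays $\theta$ at every new node, so it can be run before $\gamma_i$ is known. With the same random choices, the list of the walk is a prefix of the list of the pilot. Both lists have length at most $k$.

**The sampling rules.** Given $x$, each rule below first draws a fresh seed $\omega$ and an independent $b\sim\pi_{s-1}(x)$.

- The policy $p_i$ runs walk $i$, pads the list to length $k$ with copies of $b$, and plays a uniformly random entry.
- The rule $\nu_i$ selects an entry $a$ in the same way from the pilot's list, and returns the pair $(a,b)$.
- The rule $\nu$ runs walk $i$ for a uniform $i\in\{1,\dots,M\}$. It sets $a=a(u)$ if the walk ends at a leaf $u$, and $a=b$ otherwise. It returns $(a,b')$, where $b'\sim\pi_{s-1}(x)$ is an independent draw.

---

**Algorithm 1: Record Simulation**

**Input:** $\epsilon=2^{-S}$, and for $s=1,\dots,S$ an $(\alpha_s,n_s,R_s,J_s)$-solver with $\alpha_s=2^{-s}$.

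**Notation:** Let $\Lambda=\log_2(2000\max_s n_s)$. Within phase $s$, drop the subscript $s$ and set
$$M=960J,\qquad k=\lceil n/J\rceil,\qquad \delta=\frac{\epsilon}{564\Lambda^2\alpha}.$$
Let $\theta\le1$ be the least power of two with $\theta\ge\max\{\alpha,\,R/n,\,\sqrt{J/n}\}$.

Let $I_j=\{j-2^v+1,\dots,j\}$, where $2^v$ is the largest power of two dividing $j$. The binary expansion of $i-1$ gives a set $\mathcal I_i$ of at most $\Lambda$ indices $j<i$ whose intervals $I_j$ partition $\{1,\dots,i-1\}$.

**Algorithm:** Let $\pi_0$ be any policy. For $s=1,\dots,S$:

1. For $i=1,\dots,M$:
   - $\gamma_i\gets\mathsf{Screen}(\nu_i,\theta,\delta\theta)$.
   - $\hat f_i\gets\mathsf{Fit}\big(\text{uniform mixture of } (p_{i'})_{i'\in I_i},\ |I_i|\lceil\beta k/\delta\rceil\big)$.
2. $\gamma\gets\mathsf{Screen}(\nu,\alpha,\delta\alpha)$.
3. Define $\pi_s(x)$: draw $(a,b')\sim\nu(x)$, and play $a$ if $\gamma(x,a,b')=\alpha$ and $b'$ otherwise.

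---

**Algorithm 2: $\mathsf{Screen}(\nu,\theta,\eta)$**

**Input:** a rule $\nu$ mapping contexts to random pairs of actions, $\theta=2^{-r}$ for an integer $r\ge0$, and $\eta\in(0,\theta]$.

**Algorithm:** All triples $(x,a,b)$ start alive. For $l=1,\dots,r$:

1. Let $p$ be the policy that draws $(a,b)\sim\nu(x)$, plays $a$ or $b$ with equal probability if the triple is alive, and plays $b$ otherwise.
2. $\hat f\gets\mathsf{Fit}(p,\lceil2^l\beta/\eta\rceil)$.
3. Eliminate the live triples with $\hat f(x,b)-\hat f(x,a)>2^{1-l}$.

Return the function $\gamma$ that equals $2^{1-l}$ on triples eliminated in step $l$, and $\theta$ on triples never eliminated.

---

**Computation.** The algorithm stores only the fitted regressors. Walk $i$ needs the earlier levels only along its own path. We obtain them by following walks $1,\dots,i-1$ along that same path, since their predictions, probabilities and payments there depend on nothing off the path.

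One walk therefore takes one run of the solver, $O(nM\Lambda)$ regressor evaluations, and polynomial bookkeeping. A draw from $\pi_s$ takes one walk and two draws from $\pi_{s-1}$, so a round takes at most $1/\epsilon$ walks. The reduction never searches over $F$ or $\mathcal A$.

Several ingredients have precedents. Old and new nodes resemble the known and unknown states of Kearns and Singh (2002). Training on states visited by earlier iterates follows Ross et al. (2011). Running an algorithm on a reference model is the device behind the lower bounds of Foster et al. (2021). Screen is successive elimination (Even-Dar et al., 2006), with sample sizes suggested by inverse gap weighting (Abe and Long, 1999). Like Qin and Zhang (2026), we analyze each context separately and then average.

## 4 Regret Analysis

An expectation without a subscript averages over the run of the algorithm and over fresh draws of any remaining arguments.

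**Theorem 4.1.** *Under Assumptions 1 and 2, Record Simulation returns a policy with $\mathbf E\,\Delta(\pi_S)\le15\epsilon$. It makes $O(\Lambda\sum_sJ_s)$ oracle calls. Its number of rounds and its regret during those rounds are, respectively,*
$$O\Big(\Lambda^3\beta\sum_{s=1}^S\frac{\alpha_s}{\epsilon}\,n_s\Big)\qquad\text{and}\qquad O\Big(\Lambda^3\beta\sum_{s=1}^S\frac{\alpha_s}{\epsilon}\big(n_s\alpha_s+R_s+\sqrt{n_sJ_s}\big)\Big).$$

In particular, suppose $n(\alpha)\ge\alpha^{-2}$ plays suffice for accuracy $\alpha$, and $\alpha\,n(\alpha)$ is nonincreasing in $\alpha$. Then the algorithm uses $\tilde O(\beta\,n(\epsilon))$ rounds.

*Proof.* The accuracy claim is Lemma 4.1 below. Fix a phase. It makes $O(\Lambda M)$ oracle calls. The choice of parameters gives
$$kM\le1920n,\qquad M\le960n\theta^2,\qquad 1/\alpha\le n\alpha\le n\theta,\qquad k\theta\ge1 .$$

We first count rounds. Since $\sum_{i\le M}|I_i|\le M\Lambda$, fitting the $\hat f_i$ takes $O(\Lambda\beta n/\delta)$ rounds. By Lemma 4.4, the calls to Screen take at most $4\beta(M/\theta^2+1/\alpha^2)/\delta=O(\beta n/\delta)$ rounds.

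We next bound the regret. By Lemma 4.1, the baseline has expected gap at most $30\alpha\le30\theta$ per round. By Lemma 4.4, the calls to Screen add at most $8\Lambda\beta(M/\theta+1/\alpha)/\delta=O(\Lambda\beta n\theta/\delta)$ to this.

It remains to consider the policies $p_i$. Let $W_i$ be the error function that Lemma 4.4 associates with $\gamma_i$, and put
$$w_i(z)=\frac1k\sum_{u\text{ new in epoch }i}P_i(u)\,W_i(x,a(u),b).$$
Given $z$, both $p_i$ and $\nu_i$ select each new node $u$ of walk $i$ with probability $P_i(u)/k$. Lemma 4.4 therefore gives
$$\mathbf E\,w_i\le4\Lambda\delta\theta\le\theta. \tag{4.1}$$
A walk pays at most $k\theta+1\le2k\theta$ in total. By Lemma 4.4(a), the expected gap of $p_i$ exceeds that of the baseline by at most $6\theta+\mathbf E\,w_i\le7\theta$.

The regret of the phase is thus $O(\Lambda\beta n\theta/\delta)$. Substitute the value of $\delta$, use $n\theta\le2(n\alpha+R+\sqrt{nJ})$, and sum over phases. ∎

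For a horizon $T$, we run the algorithm and then play $\pi_S$. This adds at most $15\epsilon T$ to the regret. If the horizon ends first, the bound still holds because gaps are nonnegative.

**Theorem 4.2.** *Fix $\rho\in[\frac12,1)$ and $c\ge1$. Suppose a single-context algorithm has expected regret at most $cn^\rho$ for each horizon $n\le T$, each $x$ and each $g\in G_x$. For a suitable $\epsilon$, Record Simulation has the following regret.*

1. *If the expected surprise at horizon $n$ is $\tilde O(c^2n^{2\rho-1})$, the regret is $\tilde O(c\,\beta^{1-\rho}T^\rho)$.*
2. *Let $\rho=\frac12$ and $L\ge1$. Suppose the algorithm uses at most $L$ batches in expectation, or every $G_x$ has a sup-norm $T^{-1/2}$-cover of size at most $e^L$. Then the regret is $\tilde O\big(\sqrt{\beta T(c^2+c\sqrt L)}\big)$.*
3. *If $\rho=\frac12$, then with no further assumption the regret is $\tilde O\big((c^2\beta)^{2/5}T^{3/5}\big)$.*

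*Proof.* Run the algorithm for $n_s=\lceil(c/\alpha_s)^{1/(1-\rho)}\rceil$ plays and output one of them uniformly at random. This is a solver of accuracy $\alpha_s$ with $R_s=n_s\alpha_s$. We round each value of $\epsilon$ below up to a power of two. If the result is at least $1$, the claim is trivial. Otherwise $n_s\le T$ for all $s$.

In part 1, $\sqrt{n_sJ_s}=\tilde O(n_s\alpha_s)$ and $\alpha_s^2n_s\le2\epsilon^2n_S$. The regret is $\tilde O(\epsilon T+\beta\epsilon n_S)$. Take $\epsilon=c(\beta/T)^{1-\rho}$.

In part 2, $J_s=O(L)$, either by definition or by Lemma B.1. The regret is $\tilde O(\epsilon T+\beta(c^2+c\sqrt L)/\epsilon)$. Take $\epsilon^2=\beta(c^2+c\sqrt L)/T$.

In part 3, Lemma B.1 supplies efficiently computable forecasts with $J_s=\tilde O(n_s\alpha_s)$. Then $\alpha_s\sqrt{n_sJ_s}=\tilde O(c^2\alpha_s^{-1/2})$, and the regret is $\tilde O(\epsilon T+\beta c^2\epsilon^{-3/2})$. Take $\epsilon=(c^2\beta/T)^{2/5}$. ∎

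We now prove the lemmas. Given $z$, let $P^*(u)$ be the probability that the solver reaches $u$ when its feedback has the true means $f^*(x,\cdot)$. A node reachable by walk $i$ is *faithful* in epoch $i$ if $P^*/P_i\in[\frac14,\frac94]$ at that node and at all its ancestors.

**Lemma 4.1.** *For $0\le s\le S$, we have $\mathbf E\,\Delta(\pi_s)\le15\cdot2^{-s}$.*

*Proof.* Fix all fitted regressors, and let $d_s(x)$ be the mean gap of $\pi_s$ at $x$. Let $W$ be the error function of the last call to Screen in phase $s$, and let $\bar W(x)$ be its mean under $\nu(x)$. By parts (a) and (c) of Lemma 4.4, the action chosen by $\pi_s$ has gap at most
$$\min\{\Delta(x,a),\Delta(x,b')\}+3\alpha+W(x,a,b').$$

If the walk that produced $a$ ends at a faithful leaf, bound the minimum by $\Delta(x,a)$. Such leaves have $P_i\le4P^*$, so this case contributes at most $4\alpha$ in expectation. Otherwise bound the minimum by $\Delta(x,b')$. This second case is independent of $b'$, and by Lemma 4.2 its probability $\phi(x)$ is at most $\min\{1,\frac14+V(x)\}$. Hence
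$$d_s(x)\le7\alpha+\phi(x)\,d_{s-1}(x)+\bar W(x).$$

Define $U_0=0$ and $U_s=U_{s-1}+28\alpha V+\bar W$. We claim that $d_s\le14\cdot2^{-s}+U_s$ at every context. This is clear for $s=0$. The induction step follows from
$$\phi\,d_{s-1}\le(\tfrac14+V)\,28\alpha+U_{s-1}.$$
By Lemmas 4.2 and 4.4, $\mathbf E[U_s-U_{s-1}]\le(560+4)\Lambda\delta\alpha=\epsilon/\Lambda$. Since $S\le\Lambda$, we get $\mathbf E\,U_s\le\epsilon\le2^{-s}$. ∎

The next lemma is the center of the argument. It says that most epochs carry out a complete and faithful simulation.

**Lemma 4.2.** *Let $\phi(x)$ be the probability that the walk run by $\nu(x)$ does not end at a faithful leaf. There is a function $V\ge0$, determined by the fitted regressors, with $\mathbf E\,V\le20\Lambda\delta$ and $\phi(x)\le\frac14+V(x)$ for all $x$.*

*Proof.* Fix the regressors and $z$. Let $J(z)$ and $R(z)$ be the expected total surprise and total gap under $P^*$. Their averages over $\omega$ are at most $J$ and $R$. Define
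$$\mathrm{err}_j(u)=\big(\hat f_j(x,a(u))-f^*(x,a(u))\big)^2,\qquad e_j(z)=\sum_{i'\in I_j}\ \sum_{u\text{ new in epoch }i'}P_{i'}(u)\,\mathrm{err}_j(u).$$
The policy used to fit $\hat f_j$ selects each pair $(i',u)$ in this sum with probability $P_{i'}(u)/(k|I_j|)$. Assumption 2 therefore gives
$$\mathbf E\,e_j\le\delta. \tag{4.2}$$

Suppose $u$ is old in epoch $i$, and let $i'$ be the least epoch with $\ell_{i'}(u)\ge\ell_i(u)$. Then $u$ was new in epoch $i'$, and $P_i(u)\le2P_{i'}(u)$. Writing $j(u)$ for the index of the regressor that walk $i$ uses at $u$, we obtain
$$\sum_{u\text{ old in epoch }i}P_i(u)\,\mathrm{err}_{j(u)}(u)\le2\sum_{j\in\mathcal I_i}e_j(z). \tag{4.3}$$

A walk can fail in two ways.

*The walk reaches an unfaithful node.* We apply Lemma A.1. Only moves from the last node $u$ of a batch are random. Let $\sigma(u)$ be the surprise of that batch. By the facts in Appendix A, the squared Hellinger distance between its simulated and true feedback is at most
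$$\sum_{v\text{ old in the batch}}\mathrm{err}_{j(v)}(v)+2\sigma(u)\,\mathbf 1\{\text{the batch has a new node}\}.$$
Multiply by $6P_i(u)$, and sum over faithful $u$ and over epochs. We bound the first term by (4.3). We bound the second by Lemma 4.3, using $\sum_uP^*(u)\sigma(u)=J(z)$. The probabilities of this failure therefore sum to at most
$$12\sum_{i=1}^M\sum_{j\in\mathcal I_i}e_j(z)+192J(z). \tag{4.4}$$

*The walk aborts after visiting only faithful nodes.* In this case it has paid at least $k\theta$ at faithful new nodes. By Markov's inequality and Lemma 4.4(b), the probability of this in epoch $i$ is at most
$$\frac1{k\theta}\sum_{u\text{ new and faithful}}P_i(u)\big(\theta+2\Delta(x,a(u))\big)+\frac{2w_i(z)}\theta .$$
By Lemma 4.3, the sum over epochs is at most
$$\frac{16\,(n\theta+2R(z))}{k\theta}+\frac2\theta\sum_{i=1}^Mw_i(z). \tag{4.5}$$

Add (4.4) and (4.5), average over $\omega$ and $b$, and divide by $M$. Since $R\le n\theta$ and $n/k\le J$, the terms not involving $e_j$ or $w_i$ total at most $(192+48)J/M=\frac14$. Let $V(x)$ be the sum of the other terms. By (4.1) and (4.2), $\mathbf E\,V\le12\Lambda\delta+8\Lambda\delta$. ∎

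**Lemma 4.3.** *Fix $z$ and an internal node $u$. Let $E(u)$ be the set of epochs in which $u$ is faithful and either $u$ or an earlier node of its batch is new. Then*
$$\sum_{i\in E(u)}P_i(u)\le16P^*(u).$$

*Proof.* Whenever $u$ is reachable, the earlier nodes of its batch have the same level as $u$. Take $i'<i$ in $E(u)$, and let $v$ be a new node witnessing $i\in E(u)$. Then $\ell_i(u)=\ell_i(v)>\ell_{i'}(v)=\ell_{i'}(u)$.

The numbers $2^{\ell_i(u)}$ for $i\in E(u)$ are therefore distinct powers of two. By faithfulness each is at most $4P^*(u)$, so they sum to at most $8P^*(u)$. Finally, $P_i(u)\le2\cdot2^{\ell_i(u)}$. ∎

It remains to analyze the prices.

**Lemma 4.4.** *Consider $\mathsf{Screen}(\nu,\theta,\eta)$ with $\theta=2^{-r}$, and write $\Gamma=f^*(x,b)-f^*(x,a)$. There is a function $W(x,a,b)\ge0$, determined by the run, with $\mathbf E\,W\le4r\eta$ for $x\sim D$ and $(a,b)\sim\nu(x)$, such that every triple satisfies:*

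*(a) $\Gamma\le3\gamma+W$;*

*(b) $\gamma\le\theta+2\Delta(x,a)+2W$;*

*(c) if $\gamma>\theta$, then $-\Gamma\le W$.*

*The call takes at most $4\beta/(\eta\theta)$ rounds. Its regret exceeds that of always playing $b$ by at most $8r\beta/\eta$.*

*Proof.* For a triple alive at the start of step $l$, let $\xi_l$ be the absolute error of that step's estimate of $\Gamma$. For other triples, let $\xi_l=0$. Each action of a live triple is played with probability $\frac12$, so Assumption 2 gives $\mathbf E\,\xi_l^2\le4\eta2^{-l}$. Set $W=\sum_l2^l\xi_l^2$. Then $\mathbf E\,W\le4r\eta$ and $\xi_l\le2^{-l}+W$.

Part (a) is trivial if $\gamma=1$. If $\gamma=2^{-l}$ with $l\ge1$, the triple survived step $l$, so $\Gamma\le2^{1-l}+\xi_l\le3\gamma+W$.

Parts (b) and (c) are trivial if $\gamma=\theta$. Otherwise the triple was eliminated in some step $l$, so $\gamma=2^{1-l}<\Gamma+\xi_l\le\Gamma+\gamma/2+W$. Both parts follow, since $\Gamma\le\Delta(x,a)$.

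Step $l$ takes at most $2^{l+1}\beta/\eta$ rounds, which gives the bound on the number of rounds. For $l\ge2$, the excess regret per round is at most $\frac12(2^{2-l}+\mathbf E\,\xi_{l-1})$. This is at most $2^{2-l}$, because $\eta\le2^{1-l}$ implies $\mathbf E\,\xi_{l-1}\le2^{2-l}$. The same bound is trivial for $l=1$. Each step thus adds at most $8\beta/\eta$. ∎

## 5 Lower bound

When $L\le c^2$, Theorem 4.2 gives regret $\tilde O(c\sqrt{\beta T})$. This matches Theorem 5.1 of Agarwal et al. (2012) up to logarithms, with $K\approx c^2$ and $\ln N\approx\beta$. We now show that for larger $L$, the factor $L^{1/4}$ and the exponent $3/5$ are also necessary.

A *black-box learner* knows $\beta$, the distribution of contexts, and a class $G$ containing every $f^*(x,\cdot)$. It sees its own contexts and rewards and has unlimited computation, but knows nothing else about $F$. Let $p_t$ be its policy in round $t$. After any round $t$ it may call the oracle once. It receives some $\hat f$ with $\hat f(x,\cdot)\in G$ for all $x$ and
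$$\sum_{t'\le t}\mathbf E_{x,\,a\sim p_{t'}(x)}\big[(\hat f(x,a)-f^*(x,a))^2\big]\le\beta. \tag{5.1}$$
This guarantee implies Assumption 2. The oracle may return any such answer, so the theorem limits what can be deduced from an error guarantee alone, in the spirit of Foster et al. (2024).

**Theorem 5.1.** *Let $c,\beta\ge1$, $L\ge c^2$ and $T\ge2$. There is a class $G$ with $\ln|G|=O(L\log T)$ and single-context regret $O(c\sqrt n\log T)$ for all $n\le T$, with the following property. For every black-box learner, there are an $f^*$ and an oracle satisfying (5.1) under which its regret is*
$$\Omega\Big(\min\Big\{\sqrt{c\beta T}\,L^{1/4},\ (c^2\beta)^{2/5}T^{3/5},\ T\Big\}\Big).$$

*Proof.* Define $\alpha\le\frac14$ so that the minimum equals $4\alpha T$. Apply Lemma 5.1 below with
$$h=\big\lceil\min\{L,c^2/\alpha\}\big\rceil,\qquad k=\max\big\{1,\lfloor c^2/(16h\alpha^2)\rfloor\big\}.$$
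Since $h\ge c^2$, we have $k\le1/(16\alpha^2)\le T$. The lemma therefore applies, and $\ln|G|=O(L\log T)$. Also $h(k\alpha+1)=O(c^2/\alpha)$, so the geometric mean of the two bounds in part 1 of the lemma is $O(c\sqrt n\log T)$.

By the definition of $\alpha$, we have $\alpha^2T\le c\beta\sqrt L$ and $\alpha^{5/2}T\le c^2\beta$. Together these give $\alpha^2T\le c\beta\sqrt h$. Hence $\beta h\sqrt k\ge c\beta\sqrt h/(6\alpha)\ge\alpha T/6$, and part 2 of the lemma gives regret $\Omega(\alpha T)$. ∎

**Lemma 5.1.** *Let $h,k\ge1$ be integers, $0<\alpha\le1/(4\sqrt k)$, $\beta\ge1$ and $T\ge2$. There are a class $G$ with $\ln|G|=O(h\log(kT))$ and a distribution of contexts such that:*

1. *the single-context regret at each horizon $n\le T$ is at most $\min\{n\alpha,\ O(h(k\alpha+1)\log^2T)\}$;*
2. *every black-box learner has worst-case regret $\Omega(\min\{\beta h\sqrt k,\ \alpha T\})$;*
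3. *every black-box learner that makes fewer than $h$ oracle calls has worst-case regret at least $\alpha T/2$.*

*Proof.* Let $\theta=1/(4\sqrt k)$ and $\kappa=\lceil\log_2(8T^2)\rceil$. A member of $G$ is indexed by a *secret*, which consists of positions $j_1,\dots,j_h\in\{1,\dots,2k\}$ and passwords $w_1,\dots,w_h\in\{0,1\}^\kappa$. We call $(j_i,w_i)$ *stage $i$*, and write $u_i=(w_1,\dots,w_{i-1})$.

There are three kinds of action: one *safe* action, *guesses*, and *probes*. A guess is a sequence of $h$ passwords. A probe is a triple $(u,j,l)$, where $u$ is a sequence of fewer than $h$ passwords, $1\le j\le2k$ and $0\le l\le\kappa$. The mean rewards are:

- $0$ for the correct guess $(w_1,\dots,w_h)$;
- $-\alpha$ for the safe action and for the probes $(u_i,j,l)$ with $j<j_i$;
- $-\frac12$ for $(u_i,j_i,l)$ when $l=0$ or bit $l$ of $w_i$ is one;
- $-\theta$ for every other action.

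*A single context.* The safe action has regret $n\alpha$. Alternatively, $O(\log T)$ plays distinguish a mean of $-\frac12$ from a mean of at least $-\frac14$, with error probability $T^{-2}$. At stage $i$, test $(u_i,1,0),(u_i,2,0),\dots$ until $j_i$ is found, and then read $w_i$ bit by bit. After stage $h$, play the correct guess. Each stage costs $O((k\alpha+\kappa)\log T)$, and testing errors add at most $1$ in expectation. This proves part 1.

*The oracle.* Take $Q$ equally likely contexts, where $Q$ is large. Give them independent uniform secrets and noiseless rewards. After round $t$, we disclose the whole secret of $x_t$ to the learner. The *mass* of action $a$ at context $x$ is $\sum_{t'\le t}p_{t'}(a\mid x)$.

Each context not yet drawn has a cursor $(i,j)$, initially $(1,1)$. The cursor indicates that the stages before $i$ have been disclosed, and that $j_i\ge j$. The probes $(u_i,j',l)$ with $j'\ge j$ are called *open*.

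At an oracle call, we advance each cursor as long as $i\le h$ and either $j>k$ or the open probes have total mass above $\beta k/2$. To advance it, we disclose whether $j_i=j$. If so, we disclose $w_i$ and move to $(i+1,1)$. If not, we move to $(i,j+1)$.

Each disclosure answers a question about one secret, chosen from information the learner already has. Given the learner's view, the secrets are therefore independent and uniform subject to the answers. The oracle draws each $\hat f(x,\cdot)$ independently from this posterior.

*The error.* The posterior expected error at $x$ is twice the sum, over actions, of mass times posterior variance. It is zero if the secret is fully known. Otherwise the cursor is at some $(i,j)$ with $j\le k$, so $j_i$ is uniform on more than $k$ values. Measuring deviations from $-\theta$ gives the following bounds.

- An open probe has variance at most $\theta^2+\frac1{4k}=\frac5{16k}$.
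- An action naming at least $i$ passwords has variance at most $2^{-\kappa}/4$.
- Every other action has variance zero.

The expected error at $x$ is thus at most $\frac5{16}\beta+\frac12T2^{-\kappa}\le\beta/2$.

The errors at different contexts lie in $[0,T]$ and are conditionally independent. By Chebyshev's inequality, (5.1) fails at a given call with probability at most $4T^2/Q$. On that event the oracle returns $f^*$ from then on, so it always satisfies (5.1). This modification changes the regret by at most $4T^4/Q$, and we analyze the unmodified process.

*The regret.* The regret is the expected average, over contexts, of the sum of mass times gap. Consider a context that is never drawn. All but a fraction $T/Q$ of the contexts are of this kind.

Suppose its cursor passes a stage $i$ with $j_i\le k$. At that moment, the probes $(u_i,j',l)$ with $j'\ge j_i$ have mass above $\beta k/2$. Each has gap at least $\theta$, so together they contribute at least $\beta\sqrt k/8$. These sets of probes are disjoint for different stages. With probability at least $\frac12$, at least half of the stages have $j_i\le k$. In that case, passing all stages costs at least $\beta h\sqrt k/16$.

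If the cursor does not pass all stages, then $w_h$ is never disclosed. The cost is then at least $\alpha(T-Y)$, where $Y$ is the mass placed on the correct guess while $w_h$ is undisclosed. We have $\mathbf E\,Y\le T2^{-\kappa}$. Averaged over secrets, the regret is therefore at least
$$\Big(\frac12-\frac TQ\Big)\min\Big\{\frac{\beta h\sqrt k}{16},\ \alpha T\Big\}-\alpha T2^{-\kappa}-\frac{4T^4}Q .$$
The term $\alpha T2^{-\kappa}$ is at most a quarter of the minimum. Taking $Q$ large proves part 2.

For part 3, a cursor can finish only by passing two stages in one call. After passing stage $i$, it continues only if the probes under $u_{i+1}$ already have mass above $\frac12$. At most $2T$ values of $w_i$ have this property, and $w_i$ was uniform when those masses were chosen. Over at most $T$ calls, this event has probability at most $2T^22^{-\kappa}\le\frac14$. The regret is therefore at least $(\frac34-\frac TQ-2^{-\kappa})\alpha T-4T^4/Q$, which exceeds $\alpha T/2$ for large $Q$. ∎

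## 6 Dependence on the number of actions

We return to the question of when a large action set is harmless. Let $n_F(\alpha)$ be the least number of rounds in which some learner finds a policy of expected gap at most $\alpha$, under every distribution realizable in $F$. Let $n_1(\alpha)$ be the least number of plays with which a solver attains accuracy $\alpha$ for $G_x=F_x$.

**Theorem 6.1.** *Let $F$ have pseudo-dimension at most $d$, where $d\ge1$, and let the action set be arbitrary. For $\epsilon=2^{-S}$,*
$$n_1(\epsilon)\le n_F(\epsilon),\qquad n_F(15\epsilon)=\tilde O\Big(d\max_{\epsilon\le\alpha\le1}\frac\alpha\epsilon\big(n_1(\alpha)+\alpha^{-2}\big)\Big).$$

*Proof.* A contextual learner run on one repeated context with $\pm1$ rewards is a solver. This gives the first bound. The second is Theorem 4.1 with a least squares oracle. ∎

No online complexity of $F$ appears in this statement, so it covers classes for which online regression is impossible.

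Theorem 4.2 gives the corresponding regret bounds. With $K$ actions, $c=O(\sqrt K)$ and $L=\tilde O(K)$, and we recover $\tilde O(\sqrt{KT\ln N})$. If each $G_x$ has a Lipschitz parameterization by a bounded subset of $\mathbb R^d$, then $L=\tilde O(d)$. The regret is then $\tilde O(c\sqrt{\beta T})$ whenever $c\ge d^{1/4}$, however nonlinear the model is.

For Lipschitz concave rewards on $[0,1]^d$, the polynomial-time algorithm of Bubeck et al. (2017) has $c=\mathrm{poly}(d,\log T)$. It yields an efficient contextual learner that needs $\tilde O(\mathrm{poly}(d)\,\beta/\epsilon^2)$ rounds. Any algorithm with such a value of $c$ and $\mathrm{poly}(d,\log T)$ batches yields regret $\tilde O(\mathrm{poly}(d)\sqrt{\beta T})$.

Reductions that make only a few oracle calls cannot have guarantees of this generality.

**Theorem 6.2.** *For every integer $h\ge1$, $\beta\ge1$ and $T\ge2$, there is a class $G$ on which Record Simulation has regret $\tilde O(\sqrt{h\beta T})$, while every black-box learner that makes fewer than $h$ oracle calls has worst-case regret at least $T/8$.*

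*Proof.* Apply Lemma 5.1 with $k=1$ and $\alpha=\frac14$. Part 3 gives the lower bound. For the upper bound, use Theorem 4.2 with $c=\tilde O(\sqrt h)$ and $L=\tilde O(h)$. ∎

With $h=\lceil\log^2T\rceil$, our regret is $\tilde O(\sqrt{\beta T})$. On the same class, every reduction with $O(\log T)$ calls, including that of Qin and Zhang (2026), has linear worst-case regret.

## 7 Removing the restriction to scalar feedback

Suppose that an action produces an observation $y$ from a countable set, with an unknown law depending on $(x,a)$. The reward is a known function of $y$ with values in $[-\frac12,\frac12]$. This includes episodic reinforcement learning, where the action is a policy and $y$ is a trajectory. Offline reductions are known for particular models with structured feedback (Qian et al., 2024; Balagopalan et al., 2026).

Let the solver receive these observations, and let its forecasts and the oracle's predictions be distributions of $y$. In Assumption 2 and in the definition of surprise, replace squared error by squared Hellinger distance. The walks draw observations from the predicted distributions, and Screen uses their mean rewards.

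The proof of Theorem 4.1 used squared error in two places. In Lemma 4.2 it bounded the squared Hellinger distance, which now holds by definition. In Lemma 4.4 it bounded the squared error of a mean reward. This also still holds, because mean rewards differ by at most the total variation distance, which is at most the Hellinger distance.

Theorem 4.1 therefore holds unchanged. Any algorithm for a single environment becomes an algorithm for its contextual version, given offline conditional density estimation.

## 8 Conclusion

Under realizability, a bandit algorithm for one context and an offline regression method together suffice for contextual learning. The sample complexity is at most the product of their complexities, up to logarithms. For single-context regret $c\sqrt n$, we have determined the worst-case regret of black-box reductions to the same precision.

The product can be loose for a particular class. For linear rewards with infinitely many actions, $c$ is of order $d$, and specialized methods improve our bound by a factor of $\sqrt d$ (Qin and Zhang, 2026). Our guarantees also hold in expectation and require a known $\beta$.

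Our lower bound concerns learners that rely only on the oracle's error guarantee. It remains open whether an exact least squares oracle, queried on artificial data, allows an efficient reduction to beat $T^{3/5}$.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- A. Agarwal, M. Dudík, S. Kale, J. Langford and R. Schapire. Contextual bandit learning with predictable rewards. *AISTATS*, 2012.
- K. Balagopalan, H. Qin, K.-S. Jun and C. Zhang. Efficient contextual partial monitoring with general function approximation. arXiv:2610.19804, 2026.
- S. Bubeck, R. Eldan and Y. T. Lee. Kernel-based methods for bandit convex optimization. *STOC*, 2017.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
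- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. Foster, N. Golowich and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.
- D. Foster, Y. Han, J. Qian and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, 2024.
- L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
- O. Hanna, L. Yang and C. Fragouli. Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. *COLT*, 2023.
- T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*, 2009.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
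- J. Qian, H. Hu and D. Simchi-Levi. Offline oracle-efficient learning for contextual MDPs via layerwise exploration-exploitation tradeoff. *NeurIPS*, 2024.
- H. Qin and C. Zhang. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.
- S. Ross, G. Gordon and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
- D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.
- Y. Xu and A. Zeevi. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876, 2020.

## A Hellinger-style Inequality

For distributions on a countable set, let $H^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2\le2$. The quantity $1-H^2/2$ is multiplicative over products, so $H^2$ is subadditive over products. For two $\pm1$ variables with means $\mu,\mu'\in[-\frac12,\frac12]$, all probabilities are at least $\frac14$, which gives $H^2\le(\mu-\mu')^2$.

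The next lemma is a stopped form of the Hellinger chain rule (compare Jayram, 2009).

**Lemma A.1.** *Consider a walk from the root of a tree of finite depth. It stops at a fixed set of nodes that includes the leaves, and otherwise moves from $u$ according to a distribution $K_u$. Let $P(u)$ be its probability of reaching $u$. Let $P^*(u)$ be the product of other transition probabilities $K^*$ along the path to $u$. Call a reachable node faithful if $P^*/P\in[\frac14,\frac94]$ there and at all its ancestors. Then*
$$\mathbf P(\text{the walk reaches an unfaithful node})\le6\sum_uP(u)\,H^2(K_u,K_u^*),$$
*where the sum is over the faithful nodes at which the walk does not stop.*

*Proof.* Stop the walk also at its first unfaithful node. Let $Z=\sqrt{P^*/P}$ at the current node, so that $Z=1$ at the root. After a move from $u$, the new value $Z'$ satisfies $\mathbf E[Z'^2]\le Z^2$ and $\mathbf E[Z']=Z(1-H^2(K_u,K_u^*)/2)$. Hence
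$$\mathbf E[(Z'-1)^2]-(Z-1)^2\le Z\,H^2(K_u,K_u^*)\le\tfrac32H^2(K_u,K_u^*).$$
Sum this over the moves. At the first unfaithful node we have $(Z-1)^2>\frac14$, so Markov's inequality gives the claim. ∎

## B Forecasts

**Lemma B.1.** *Consider a solver with at most $n$ plays and expected total gap at most $R$. Without changing its plays or its output, it can be given:*

1. *forecasts with $J\le2L+3$, if every $G_x$ has a sup-norm $n^{-1/2}$-cover of size at most $e^L$;*
2. *in all cases, forecasts with $J\le6R+2\ln(2n)+6$, computable in time polynomial in $n$.*

*Proof.* We use the standard Bayesian mixture. Split all batches into single plays. Given a finite set $C$ of functions $\mathcal A\to[-\frac12,\frac12]$, forecast the posterior mean under a uniform prior on $C$.

Fix the seed. Let $P^g$ be the law of the feedback under $g$, and let $\bar P$ be the uniform mixture of the laws $P^{g'}$ for $g'\in C$. Then $\bar P\ge P^{g'}/|C|$ for each $g'\in C$.

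The KL divergence between $\pm1$ variables with means $\mu,\mu'\in[-\frac12,\frac12]$ is at least $\frac12(\mu-\mu')^2$ by Pinsker's inequality. It is at most $\frac43(\mu-\mu')^2$ by the $\chi^2$ bound. The chain rule gives, for every $g'\in C$,
$$\tfrac12\,\mathbf E\sum(q-g(a))^2\le\mathrm{KL}(P^g\,\|\,\bar P)\le\ln|C|+\tfrac43\,\mathbf E\sum(g(a)-g'(a))^2,$$
where the sums are over the plays. Average this over the seed.

For part 1, let $C$ be the cover. For part 2, let $C$ be a grid of at most $2n$ constant functions with spacing $n^{-1/2}$, and choose $g'$ within $n^{-1/2}$ of $\sup g$. Then $(g(a)-g'(a))^2\le2(\sup g-g(a))+2/n$, so the last expectation is at most $2R+2$. ∎
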